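\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ts}{\mathcal{T}^{\infty}}
\newcommand{\Ta}{\mathcal{T}^{\omega}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}

\title{Identifiability of Bayesian Deformable Models\\ from a Fixed Pixel Grid:\\ A Rigidity Study}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense deformable template models describe a population of images as noisy, randomly deformed copies of one template. Convergent algorithms exist for fitting them, but their theory leaves open whether images recorded on a finite pixel grid determine the template at all. We prove that they do. In the planar model with a Gaussian deformation kernel and regularly spaced control points, it suffices to have more than twice as many pixels as control points along each axis. The law of an image then determines \emph{every} nonzero analytic template vanishing at infinity, every deformation density and the noise level, and the same holds for finite mixtures. The maximum a posteriori estimator is consistent for the true parameter and asymptotically efficient. In any dimension, for a deformation basis in general position, generic templates are identified from one pixel more than there are deformation parameters, even if the deformation space is unknown. This number is sharp when the deformation density is unrestricted.
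\end{abstract}

\section{Introduction}

A basic aim of Computational Anatomy is to summarize a population of images by an atlas, that is, a template together with a probability law on its deformations \cite{GM}. Neither is observed. Each image records the template at finitely many unknown random locations, with added noise. An estimated atlas can be interpreted as a property of the population only if no other atlas would have produced the same distribution of images.

We study this question for the generative model of Allassonni\`ere, Amit and Trouv\'e \cite{AAT}, in which the deformations are hidden variables. Allassonni\`ere, Kuhn and Trouv\'e \cite{AKT} designed a stochastic approximation EM algorithm for its maximum a posteriori (MAP) estimator and gave conditions for its convergence. Mixtures of templates and faster samplers followed in \cite{AK10,AK15}. The statistical justification of these algorithms is the consistency theorem of \cite{AAT}, by which the MAP estimator approaches the \emph{set} of parameters minimizing the Kullback--Leibler divergence from the law of the data. That theorem does not say that this set reduces to the true atlas when the model is correct. The distinction matters, since the main alternative, the Fr\'echet mean modulo deformations, is inconsistent in the presence of noise in many situations \cite{DATP}.

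The positive results we know of concern shifts or curves. Bontemps and Gadat \cite{BG} identify a randomly shifted curve and the law of its shifts in the white noise model. Chakraborty and Panaretos \cite{CP} treat nonparametric time warping of fully observed curves, and obtain consistency as the sampling grid becomes dense. Bendory et al.\ \cite{SR} recover a discrete signal from randomly shifted and downsampled copies. Closest in technique is the work of Lyu and Fu \cite{LF} on post-nonlinear mixtures, where each coordinate is an invertible function of one linear form of the hidden vector. In dimension $d\geq2$ a template cannot be inverted, even locally: a pixel gives one number about a displacement with $d$ components. This is the main obstacle to be overcome. To our knowledge, no earlier result identifies the template under non-rigid deformations on a fixed grid in dimension two or more.

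We make three contributions. First, we prove a general identifiability theorem for generic templates in any dimension (Theorem \ref{th:general}). The template and the deformation law are nonparametric, and uniqueness holds even among models with other deformation spaces. For a basis in general position it requires only more pixels than deformation parameters, which is optimal for unrestricted deformation densities (Proposition \ref{prop:sharp}). Second, for the planar model used in \cite{AKT}, we remove the genericity assumption (Theorem \ref{th:plane}). Every nonzero analytic template vanishing at infinity is identified, however symmetric, and so is every finite mixture of such templates. The proof rests on a topological property of the gradient of the template. Third, in this planar model we show that maximum likelihood recovers the true atlas nonparametrically, and that the parametric MAP estimator is asymptotically normal and efficient (Theorem \ref{th:stat}). Throughout, the grid and the noise level stay fixed.

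Section \ref{sec:model} describes the model, and Section \ref{sec:reduction} reduces the problem to the geometry of the noiseless images. Section \ref{sec:ident} contains the general theorem with its proof, followed by the statements for the planar model. These are proved in Sections \ref{sec:proofplane} and \ref{sec:proofstat}. The last section discusses what remains open.

\section{Observation model}\label{sec:model}

\subsection{Models for template and deformation}

Let $d\geq2$. Images are recorded at $m$ distinct points $v_u\in\R^d$, $u\in\Lambda$, which do not lie in a hyperplane. Templates belong to the space $\Ts$ of smooth functions on $\R^d$ tending to $0$ at infinity, or to its subspace $\Ta$ of real analytic functions. The latter contains the whole reproducing kernel Hilbert space of any Gaussian kernel.

Given a kernel $K_g$ and control points $v_{g,1},\dots,v_{g,k}$, displacement fields have the form
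\[
z_\beta(v)=\sum_{j=1}^kK_g(v,v_{g,j})\beta^j,\qquad \beta=(\beta^1,\dots,\beta^k)\in(\R^d)^k=\R^r,\quad r=dk .
\]
Only the vectors $K_u=(K_g(v_u,v_{g,j}))_j\in\R^k$ enter the model, so any other $k$ scalar basis functions may be used. We assume that the $K_u$ span $\R^k$, and put
\[
B_u\beta=z_\beta(v_u),\qquad X_u(\beta)=v_u-B_u\beta,\qquad F_I(\beta)=\big(I(X_u(\beta))\big)_{u\in\Lambda}.
\]
An observation is
\begin{equation}\label{eq:model}
y=F_I(\beta)+\sigma\epsilon,\qquad \beta\sim\gamma,\quad \epsilon\sim\cN(0,\Id),
\end{equation}
with $\beta$ and $\epsilon$ independent and $\sigma\geq0$. Its law is denoted by $P_{I,\gamma,\sigma}$, and $(F_I)_*\gamma$ is called the noiseless law.

Let $\cX\subset(\R^d)^\Lambda$ be the affine space of all configurations $(X_u(\beta))_u$. Let $E_u$ be the space of linear forms on $\R^r$ vanishing on $\ker B_u$. The rows of $-DF_I(\beta)$ are the forms
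\[
\omega_u(\beta)=dI(X_u(\beta))\,B_u\in E_u .
\]
For a $d\times d$ matrix $A$ we write $(\Id\otimes A)\beta=(A\beta^1,\dots,A\beta^k)$. The word ``null'' refers to Lebesgue measure.

\subsection{Parametric and Bayesian model}\label{sec:bayes}

The model of \cite{AAT,AKT} is the case
\[
I=I_\alpha=\sum_{j=1}^{k_p}\alpha^jK_p(\cdot,v_{p,j}),\qquad \gamma=\cN(0,\Gamma),
\]
where we take $K_p$ Gaussian and the points $v_{p,j}$ distinct. The parameter is $\theta=(\alpha,\sigma^2,\Gamma)$, with $\|\alpha\|\leq R$, $\sigma>0$ and $\Gamma$ positive definite. The prior is normal on $\alpha$ and inverse Wishart on $\sigma^2$ and $\Gamma$. Its density is smooth, positive and bounded. Given independent images $y_1,\dots,y_n$, the MAP estimator $\tilde\theta_n$ is a maximizer of the posterior density. It exists because this density tends to $0$ when $\sigma^2$ or $\Gamma$ degenerates or tends to infinity.

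\section{Reduction to the noiseless images}\label{sec:reduction}

\subsection{Removing the noise}

Noiseless laws have compact support, which separates them from the noise.

\begin{lemma}\label{lem:noise}
Let $\nu_s$ be compactly supported signed measures, indexed by finitely many $s\geq0$. If $\sum_s\nu_s*\cN(0,s\,\Id)=0$, then every $\nu_s$ is zero.
\end{lemma}

\begin{proof}
Otherwise let $s_0$ be the least index with $\nu_{s_0}\ne0$. Dividing Fourier transforms by $e^{-s_0|\xi|^2/2}$ gives $\nu_{s_0}=-\sum_{s>s_0}\nu_s*\cN(0,(s-s_0)\Id)$. This measure has compact support and an analytic density, so it is zero.
\end{proof}

\subsection{Model characteristics}

Write $F=F_I$ and $O=\{y\in\R^m:\ y_u\neq0\text{ for all }u\}$. Since $I$ tends to $0$ and the $K_u$ span $\R^k$, the map $F$ is \emph{proper over $O$}: compact subsets of $O$ have compact preimages.

Let $\Omega$ be an open set on which $DF$ is injective. A \emph{chart} is a ball $U\subset\Omega$ with a coordinate projection $p:\R^m\to\R^r$ such that $pF|_U$ is a diffeomorphism onto an open set. Countably many charts cover $\Omega$. If $Z\subset\R^r$ is null, then so is $U\cap F^{-1}(F(Z))\subset(pF|_U)^{-1}(pF(Z))$. Hence, when $\Omega$ has null complement and $\gamma$ has a density,
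\begin{equation}\label{eq:null}
(F_*\gamma)(F(Z))=0\quad\text{for every null set }Z .
\end{equation}

\begin{lemma}\label{lem:overlap}
Let $F$ and $G:\R^{r'}\to\R^m$ be analytic. There are null sets $Z\subset\R^r$ and $Z'\subset\R^{r'}$, with $Z'=\emptyset$ if $r'=r$, with the following property. If $F(\beta)=G(\beta')$, $\beta\in\Omega\setminus Z$ and $\beta'\notin Z'$, then there is an analytic submersion $\Psi$ from a ball around $\beta'$ into $\Omega$ such that $\Psi(\beta')=\beta$ and $G=F\circ\Psi$.
\end{lemma}

\begin{proof}
For each chart of a countable cover, $(pF|_U)^{-1}\circ pG$ is analytic on an open set, which is a countable union of balls. We obtain countably many analytic maps $\Psi_i:V_i\to\Omega$ on balls. Every solution of $F(\beta)=G(\beta')$ with $\beta\in\Omega$ satisfies $\beta=\Psi_i(\beta')$ for some $i$. The zero set $Z_i$ of $G-F\circ\Psi_i$ is either $V_i$ or null.

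Let $Z'$ be the union of the null $Z_i$, and let $Z$ be the set of critical values of all the $\Psi_i$, which is null by Sard's theorem. These sets have the required property. If $r'=r$, the images $\Psi_i(Z_i)$ of the null $Z_i$ are null, so we may add them to $Z$ and take $Z'=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:laws}
Let $F_1,\dots,F_L:\R^r\to\R^m$ be continuous, and let $\gamma_l,\gamma'_l$ be finite measures with $\sum_l(F_l)_*\gamma_l=\sum_l(F_l)_*\gamma'_l$. Suppose that, for each $l$ and $\gamma_l$-almost every $\beta$, the equality $F_{l'}(\beta')=F_l(\beta)$ forces $(l',\beta')=(l,\beta)$. Then $\gamma'_l=\gamma_l$ for all $l$.
\end{lemma}

\begin{proof}
If $H$ is a compact set of such points $\beta$, evaluating both sums on $F_l(H)$ gives $\gamma_l(H)=\gamma'_l(H)$. By inner regularity $\gamma_l\leq\gamma'_l$. The two sums have the same total mass, so equality holds.
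\end{proof}

\section{Identifiability analysis}\label{sec:ident}

\subsection{General identifiability Theorem}

We use two assumptions on the deformation basis.
\begin{description}
\item[H1.] For $u\neq w$, the vectors $K_u$ and $K_w$ are linearly independent.
\item[H2.] For every $u$, the set $\Lambda\setminus\{u\}$ contains $d$ disjoint subsets, on each of which the vectors $K_w$ form a basis of $\R^k$.
\end{description}
The basis is \emph{in general position} if $k\geq2$ and any $k$ of the $K_u$ are independent. Then \textbf{H1} holds, and \textbf{H2} is equivalent to $m\geq r+1$. For a Gaussian kernel, almost every choice of control points gives general position. Indeed, each determinant is analytic in the control points, and is nonzero when they coincide with the pixels involved.

A \emph{competing model} is defined as in \eqref{eq:model} by a template $J\in\Ts$, a noise level $\sigma'$, a law $\gamma'$ with a density on some $\R^{r'}$, and positions $X'_u(\beta')=v_u-B'_u\beta'$. Here the $B'_u:\R^{r'}\to\R^d$ are any linear maps such that $\bigcap_u\ker B'_u=0$ and $(B'_u,B'_w)$ is onto $\R^{2d}$ for $u\neq w$. This covers every centered Gaussian displacement field with nondegenerate two-pixel marginals. We write $G(\beta')=(J(X'_u(\beta')))_u$, and $\cX'$ for the space of configurations.

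\begin{Def}
Let $Q$ be a polynomial in the values and derivatives of a function at $m$ points. Let $Q_I(\beta)$ be its value for $I$ at the points $X_u(\beta)$. The template $I$ is \emph{$Q$-generic} if
\begin{description}
\item[G1.] $Q_I(\beta)\neq0$ for almost every $\beta$;
\item[G2.] no affine bijection $s\neq\Id$ satisfies $I\circ s=I$ on a nonempty open set.
\end{description}
\end{Def}

For analytic $I$, it is enough that $Q_I(0)\neq0$ and that $I$ has no global affine symmetry.

\begin{theorem}[General Identifiability Result]\label{th:general}
Assume \textbf{H1} and \textbf{H2}. There is a nonzero polynomial $Q$, depending only on $d$ and $(K_u)_u$, with the following property. Let $I\in\Ts$ be $Q$-generic, let $\gamma$ have a density, and let a competing model generate the law $P_{I,\gamma,\sigma}$. Assume either that
\begin{description}
\item[(a)] $I$ and $J$ are analytic, or that
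\item[(b)] the densities of $\gamma$ and $\gamma'$ are continuous and positive.
\end{description}
Then $\sigma'=\sigma$, $r'=r$, and there is an affine bijection $h$ of $\R^d$ such that $J=I\circ h$ and $(h(X'_u))_u$ has the law of $(X_u)_u$. If $\gamma$ and $\gamma'$ are centered, then $h=\Id$.
\end{theorem}

The proof starts with a count of Taylor coefficients. The idea is related to Hilbert's counting argument for superpositions of analytic functions, and to the classical bounds on the rank of a web \cite{PP}. Let $\mathcal J_N$ be the space of families $f=(f_u)_{u\in\Lambda}$ of polynomials on $\R^d$ of degree at most $N$ without constant term.

\begin{lemma}\label{lem:jets}
There exist $N$ and a nonzero polynomial $Q_0$ on $\mathcal J_N$ such that the following holds whenever $Q_0(f)\neq0$. The forms $\omega_u=df_u(0)B_u$ span $(\R^r)^*$. Moreover, suppose that
\begin{equation}\label{eq:jets}
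f_u(B_u\xi)=g_u(L_u\Phi(\xi))+O(|\xi|^{N+1}),\qquad u\in\Lambda,
\end{equation}
where $g\in\mathcal J_N$, where $\Phi(\xi)=\xi+O(|\xi|^2)$ is polynomial of degree at most $N$, and where the $L_u:\R^r\to\R^d$ are linear with $(L_u,L_w)$ onto for $u\neq w$. Then $\ker L_u=\ker B_u$ for every $u$.
\end{lemma}

\begin{proof}
Call $f$ regular if the $\omega_u$ are nonzero and still span after any one of them is removed. By \textbf{H2}, for each $u$ some $r\times r$ minor avoiding $u$ is a nonzero polynomial in $f$: take $df_w(0)$ to be the $i$-th coordinate form on the $i$-th basis. So $f$ is regular outside the zero set of a nonzero polynomial.

Fix $u_0$. Let $\mathcal Z_N$ be the semialgebraic set of all $(f,g,L,\Phi)$ as in \eqref{eq:jets} with $f$ regular and $\ker L_{u_0}\neq\ker B_{u_0}$. For such a tuple, the $m+1$ subspaces $\ker B_{u_0}$ and $\ker L_u$, $u\in\Lambda$, are pairwise distinct and have codimension $d$. The only case to check is $\ker L_w=\ker B_{u_0}$ with $w\neq u_0$. It would put the nonzero form $\omega_w=dg_w(0)L_w$ in $E_w\cap E_{u_0}$, which is zero by \textbf{H1}. Regularity also provides a relation $\sum_uc_u\omega_u=0$ with every $c_u\neq0$.

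Let $\delta_l=\binom{l+d-1}{d-1}$ be the dimension of the space of homogeneous polynomials of degree $l$ on $\R^d$, with $\delta_l=0$ for $l<0$. For $l\geq2$, a nonempty fiber of the truncation map $\mathcal Z_l\to\mathcal Z_{l-1}$ is an affine space. Its direction consists of the homogeneous terms of degree $l$ solving
\[
f_{u,l}\circ B_u-g_{u,l}\circ L_u=\omega_u\Phi_l,\qquad u\in\Lambda .
\]
Here $\Phi_l$ is determined by the other unknowns. Requiring $f_{u,l}=0$ for $u\neq u_0$ lowers the dimension by at most $(m-1)\delta_l$, and implies
\[
c_{u_0}\,f_{u_0,l}\circ B_{u_0}=\sum_uc_u\,g_{u,l}\circ L_u .
\]
Choose one of these $m+1$ terms. For each other term, pick a vector in the kernel of its linear map and outside the kernel of the chosen one. Differentiating along these $m$ vectors removes the other terms. So the chosen polynomial is killed by a fixed product of $m$ nonzero directional derivatives on $\R^d$. Each such derivative maps homogeneous polynomials of one degree onto those of the preceding degree. The chosen polynomial therefore lies in a fixed space of dimension $\delta_l-\delta_{l-m}$.

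The fibers thus have dimension at most $(m-1)\delta_l+(m+1)(\delta_l-\delta_{l-m})$. The dimension of a semialgebraic set is at most that of its image plus the largest dimension of a fiber \cite{BCR}. Hence
\[
\dim\mathcal Z_N\leq\dim\mathcal Z_1+(m-1)\sum_{l=1}^N\delta_l+m(m+1)\delta_N .
\]
Since $\delta_N=o(\sum_{l\leq N}\delta_l)$, this is less than $\dim\mathcal J_N=m\sum_{l=1}^N\delta_l$ for large $N$. The projection of $\mathcal Z_N$ on the factor $f$ then lies in the zero set of a nonzero polynomial. Let $Q_0$ be the product of these polynomials over $u_0$, multiplied by the one ensuring regularity.
\end{proof}

We define $Q$ by $Q_I(\beta)=Q_0(f)\prod_uI(X_u(\beta))$, where $f_u$ is the Taylor polynomial of order $N$ of $z\mapsto I(X_u(\beta)-z)-I(X_u(\beta))$. In this subsection, $\Omega=\{Q_I\neq0\}$. On this set $DF$ is injective and $F$ takes values in $O$.

\begin{lemma}\label{lem:local}
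Let $\Psi$ be a smooth submersion from a nonempty open subset of $\R^{r'}$ into $\Omega$, with $G=F\circ\Psi$. Then $r'=r$, and near each point $\beta'$ of the domain there are affine bijections $h_u$ such that $X_u\circ\Psi=h_u\circ X'_u$. In particular $J=I\circ h_u$ near $X'_u(\beta')$, and $(x_u)_u\mapsto(h_u(x_u))_u$ maps $\cX'$ onto $\cX$.
\end{lemma}

\begin{proof}
Put $T=D\Psi(\beta')$. By \textbf{H1}, $r\geq2d$. A generic $r$-dimensional subspace of $\R^{r'}$ is therefore a complement of $\ker T$ on which all the maps $(B'_u,B'_w)$ and $(B_uT,B'_u)$ keep their rank. Let $M$ be the right inverse of $T$ with this range, and let $\Phi$ be the local inverse of $\eta\mapsto\Psi(\beta'+M\eta)-\Psi(\beta')$. Expanding $G=F\circ\Psi$ gives \eqref{eq:jets} with $L_u=B'_uM$. By Lemma \ref{lem:jets}, $(B_uT,B'_u)$ has rank $d$, that is,
\[
\ker B_uT=\ker B'_u\qquad\text{for all }u .
\]
It follows that $\ker T=0$ and $r'=r$. The equality of kernels holds at every point, so locally $X_u\circ\Psi=h_u\circ X'_u$ for diffeomorphisms $h_u$ between open subsets of $\R^d$.

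Fix $u$, and choose pixels $w_1,\dots,w_k$ other than $u$ which index a basis. The vectors $x_j=X_{w_j}$ are affine coordinates on $\cX$, and
\begin{equation}\label{eq:relation}
X_u=x_0+\sum_{j=1}^kc_jx_j
\end{equation}
for a constant $x_0\in\R^d$ and scalars $c_j$. By \textbf{H1} we may assume $c_1c_2\neq0$. Since $\bigcap_j\ker B'_{w_j}=0$, the position $X'_u$ is an affine function of the $X'_{w_j}$. Thus $h_u^{-1}(x_0+\sum_jc_jx_j)$ is a sum of functions, each depending on a single $x_j$. As usual for Pexider's equation (compare \cite{LF}), we differentiate in $x_1$ and in $x_2$. This gives $D^2h_u^{-1}=0$.
\end{proof}

The true model is itself a competing model. Under \textbf{G2}, Lemma \ref{lem:local} therefore gives
\begin{equation}\label{eq:self}
F=F\circ\Psi\ \text{ with $\Psi$ a submersion into }\Omega\quad\Longrightarrow\quad\Psi=\Id .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:general}]
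By Lemma \ref{lem:noise}, $\sigma'=\sigma$ and $G_*\gamma'=F_*\gamma$. Call this law $\mu$.

\smallskip
$\bullet$ \emph{The template in case (a).} Take $Z$ and $Z'$ from Lemma \ref{lem:overlap}. For $\gamma'$-almost every $\beta'$ we have $\beta'\notin Z'$ and $G(\beta')\in F(\Omega\setminus Z)$. So a submersion $\Psi$ as in Lemma \ref{lem:local} exists. By analyticity $J=I\circ h_u$ on all of $\R^d$. By \textbf{G2} the $h_u$ are one and the same map $h$.

\smallskip
$\bullet$ \emph{The template in case (b).} The set $O_1=O\setminus F(\R^r\setminus\Omega)$ is open by properness, and $\mu(O_1)=1$ by \eqref{eq:null}. For $y\in O_1$, the fiber $F^{-1}(y)$ is compact and discrete, hence finite. Surround its points by disjoint closed balls $\bar U_i$, each inside a chart. By properness, $y$ has an open neighborhood $W\subset O$ such that
\begin{equation}\label{eq:sheets}
F^{-1}(W)\subset\textstyle\bigcup_i\bar U_i .
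\end{equation}

Let $V\subset\R^{r'}$ be open and nonempty. As $\gamma'(V)>0$, we can choose $y\in G(V)\cap O_1$. The map $G$ takes its values in the support of $\mu$, and properness shows that this support meets $O$ only in points of $F(\R^r)$. The finitely many closed sets $G^{-1}(F(\bar U_i))$ therefore cover $V\cap G^{-1}(W)$. One of them contains a nonempty open $V'\subset V$. There $G=F\circ\Psi$, where $\Psi=(pF)^{-1}\circ pG$ in the corresponding chart. If $\Psi$ were nowhere a submersion, Sard's theorem and \eqref{eq:null} would give $\gamma'(V')\leq\mu(F(\Psi(V')))=0$. So Lemma \ref{lem:local} applies near each point of a dense subset of $\R^{r'}$.

Consider the points of $\R^d$ near which $J=I\circ h$ for some affine bijection $h$. They form a dense open set. By \textbf{G2} the local map $h$ is unique, so these maps glue to a locally affine map $H$. For a dense set of $x'\in\cX'$ we have $(H(x'_u))_u\in\cX$. Fix one family $(h_u)$ given by Lemma \ref{lem:local}, and put $H_u=H\circ h_u^{-1}$. With the notation of \eqref{eq:relation},
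\[
H_u\Big(x_0+\sum_jc_jx_j\Big)=x_0+\sum_jc_jH_{w_j}(x_j)
\]
on a dense set, and so wherever both sides are defined.

Freeze $x_3,\dots,x_k$, and let $x_2$ range over a ball on which $H_{w_2}$ is affine, with linear part $A$. For each $x_1$ in the domain of $H_{w_1}$, the argument of $H_u$ describes a ball, and $H_u-A$ is constant on the part of this ball where it is defined. These balls have a common radius and dense centers, so they cover $\R^d$. Two overlapping balls share a point of the dense domain of $H_u$, so they carry the same constant. Hence $H$ is the restriction of a single affine bijection $h$, and $J=I\circ h$ by continuity.

\smallskip
$\bullet$ \emph{The deformation law.} In both cases $h$, acting on each pixel, maps $\cX'$ onto $\cX$. Define $\tilde\beta$ by $X_u(\tilde\beta)=h(X'_u(\beta'))$, and let $\tilde\gamma$ be its law. Then $F_*\tilde\gamma=F_*\gamma$, and we must show that $\tilde\gamma=\gamma$.

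In case (a), Lemma \ref{lem:overlap} with $G=F$ and \eqref{eq:self} show that almost every $\beta$ is alone in its fiber. Lemma \ref{lem:laws} then applies.

In case (b), take $\beta_0$ in the dense set $F^{-1}(O_1)$. Use \eqref{eq:sheets} at $y=F(\beta_0)$, with $\bar U_0$ the ball around $\beta_0$. For $i\neq0$, the closed set $\bar U_0\cap F^{-1}(F(\bar U_i))$ has empty interior by \eqref{eq:self}. So every neighborhood of $\beta_0$ contains a nonempty open set of points which are alone in their fibers. On such a set $\tilde\gamma=\gamma$. The two continuous densities thus agree at $\beta_0$, and hence everywhere.

Finally, if both laws are centered, taking expectations gives $h(v_u)=v_u$ for all $u$, so $h=\Id$.
\end{proof}

\begin{rem}
Every template becomes $Q$-generic after an arbitrarily small random perturbation. Let $\zeta$ be the centered Gaussian field with covariance $e^{-|x-x'|^2}$, and let $I=I_0+te^{-|x|^2}\zeta$ with $t\neq0$. The perturbation lies almost surely in $\Ta$, and its derivatives at distinct points have a nondegenerate joint law. So \textbf{G1} holds almost surely by Fubini's theorem.

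If \textbf{G2} fails for $s$, there are $q=d^2+d+1$ rational points $x_i$ such that $I(s(x_i))=I(x_i)$ and the $2q$ points $x_i,s(x_i)$ are distinct. For fixed $(x_i)$, consider $s\mapsto(I(s(x_i))-I(x_i))_i$ on the open set where these points are distinct. This is a smooth random map from dimension $q-1$ to dimension $q$ with locally bounded densities. Such a map almost surely has no zero \cite[Proposition 6.11]{AW}.
\end{rem}

We now show that the number of pixels in case (a) cannot be lowered.

\begin{proposition}\label{prop:sharp}
Let the basis be in general position, with $m\leq r$. Let $\gamma$ have a density, and let $I\in\Ta$ be such that $(\nabla I(v_u))_u$ lies outside a certain proper algebraic set. Then there are templates $J\in\Ta$ of every sufficiently large supremum norm, and centered laws $\gamma'$ with densities, such that $P_{J,\gamma',\sigma}=P_{I,\gamma,\sigma}$.
\end{proposition}

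\begin{proof}
Split $\Lambda$ into $d$ classes of at most $k$ pixels. If the gradient equals the $i$-th coordinate vector on the $i$-th class, the forms $\omega_u$ are independent. So $DF_I(0)$ is onto outside a proper algebraic set of gradients. By analyticity $F_I$ is then a submersion almost everywhere, and the compactly supported law $\mu=(F_I)_*\gamma$ has a density.

Choose a simplex $\beta_0,\dots,\beta_r$ containing $0$ in its interior, with all the points $X_u(\beta_l)$ distinct. Let $J_0$ be a polynomial times a Gaussian which vanishes at these points and has there the gradients just described. Near $\beta_l$, complete $F_{J_0}$ to local coordinates $(F_{J_0},t)$ centered at $\beta_l$. For large $\lambda$, let $\gamma_l$ be the law of the point with coordinates $(Y/\lambda,t)$, where $Y\sim\mu$ and $t$ is independent and uniform on a small ball. There is no $t$ if $m=r$. Then $\gamma_l$ has a density and $(F_{\lambda J_0})_*\gamma_l=\mu$. The mean of $\gamma_l$ is close to $\beta_l$, so some convex combination $\gamma'$ of the $\gamma_l$ is centered. Take $J=\lambda J_0$.
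\end{proof}

\subsection{Identifiability Theorem for the planar Dense Deformable Template Model}

A generic statement says nothing about a given template, or about a finite-dimensional family such as $(I_\alpha)$. For the following design there is no exception.

\begin{description}
\item[H3.] The dimension is $d=2$ and $K_g(v,v')=\exp(-|v-v'|^2/2\sigma_g^2)$. The control points form a regular rectangular grid of size $k_1\times k_2$, with $k_1,k_2\geq2$. The pixels form a grid $v_{(i,j)}=(s_i,t_j)$ of size $m_1\times m_2$ along the same axes, with
\[
m_1\geq2k_1+1,\qquad m_2\geq2k_2+1 .
\]
\end{description}
The handwritten digit experiments of \cite{AKT}, with $16\times16$ pixels and $6\times6$ control points, satisfy \textbf{H3}. From now on the deformation basis is known.

\begin{theorem}[Identifiability of every Template]\label{th:plane}
Assume \textbf{H3}.
\begin{description}
\item[(i)] Let $I,J\in\Ta$ with $I\neq0$. For almost every $\beta$, and for all $\beta'$, the equality $F_J(\beta')=F_I(\beta)$ implies $J=I$ and $\beta'=\beta$.
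\item[(ii)] Let $I,J\in\Ta$ with $I\neq0$, let $\gamma$ have a density, and let $\gamma'$ be any probability measure on $\R^r$. If $P_{I,\gamma,\sigma}=P_{J,\gamma',\sigma'}$, then $(J,\gamma',\sigma')=(I,\gamma,\sigma)$.
\item[(iii)] More generally, suppose that
\[
\sum_{l=1}^L\lambda_lP_{I_l,\gamma_l,\sigma_l}=\sum_{l=1}^{L'}\lambda'_lP_{J_l,\gamma'_l,\sigma'_l},
\]
with positive weights and components as in (ii), and that no pair of a template and a noise level is repeated within a sum. Then $L'=L$, and the weights, templates, deformation laws and noise levels agree up to order.
\end{description}
\end{theorem}

With $J=I$, part (i) says that exact registration on the pixel grid has a unique solution for almost every deformation. In part (ii), $\gamma$ may be concentrated on a ball so small that all the deformations are diffeomorphisms.

\begin{theorem}[Estimation of the true Atlas]\label{th:stat}
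Assume \textbf{H3}.
\begin{description}
\item[(i)] Let $\mathcal C\subset\Ta$ be compact for the supremum norm. Let the images be independent with law $P_{I,\gamma,\sigma}$, where $I\in\mathcal C\setminus\{0\}$, $\sigma>0$ and $\gamma$ has a density. Consider estimators $(\hat I_n,\hat\gamma_n,\hat\sigma_n)$, with $\hat I_n\in\mathcal C$, $\hat\sigma_n>0$ and $\hat\gamma_n$ any probability measure, whose log-likelihood is almost surely at least that of $(I,\gamma,\sigma)$ minus $o(n)$. Then, almost surely, $\hat I_n\to I$ uniformly on $\R^2$, $\hat\gamma_n\to\gamma$ weakly and $\hat\sigma_n\to\sigma$.
\item[(ii)] In the model of Section \ref{sec:bayes}, let the true parameter $\theta_*$ satisfy $0<\|\alpha_*\|<R$. Then the Fisher information $\mathcal I(\theta_*)$ is positive definite, $\tilde\theta_n\to\theta_*$ almost surely, and
\[
\sqrt n\,(\tilde\theta_n-\theta_*)\ \Longrightarrow\ \cN\big(0,\mathcal I(\theta_*)^{-1}\big).
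\]
\end{description}
\end{theorem}

An infinite-dimensional example of $\mathcal C$ is the set of functions $\int K_p(\cdot,v)\,\lambda(dv)$, where $\lambda$ is a signed measure of total variation at most $R$ on a fixed compact domain.

\section{Proof of Theorem \ref{th:plane}}\label{sec:proofplane}

We show that the gray levels along one row of pixels locally determine the displacement of that row, and likewise for columns. Intersecting a row with a column then isolates both components of the displacement of one pixel.

\subsection{The deformation space}

The kernel factorizes, so $K_{(i,j)}=a_i\otimes b_j$ with $a_i\in\R^{k_1}$ and $b_j\in\R^{k_2}$. Let $C\subset\R^{m_1}$ be the space of vectors $(a_i\cdot\lambda)_i$, $\lambda\in\R^{k_1}$. If the abscissae of the control points are $g_l=g_0+l\eta$, $0\leq l<k_1$, then
\begin{equation}\label{eq:poly}
C=\big\{(\rho_iP(\tau_i))_i:\ \deg P<k_1\big\},\qquad \rho_i=e^{-(s_i-g_0)^2/2\sigma_g^2},\quad\tau_i=e^{\eta s_i/\sigma_g^2},
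\end{equation}
where $P$ denotes a polynomial. The $\tau_i$ are distinct, so any $k_1$ of the $a_i$ are independent. Everything we say about rows also holds for columns.

\begin{lemma}\label{lem:affine}
The space $C$ contains no nonzero constant vector. If $M$ is a $2\times2$ matrix, $b\in\R^r$, and $Mv_u+B_ub$ does not depend on $u$, then $M=0$ and $b=0$.
\end{lemma}

\begin{proof}
Suppose that $\varphi(s)=\sum_l\lambda_le^{-(s-g_l)^2/2\sigma_g^2}$ equals $1$ at $2k_1+1$ points. Then $\varphi'$ has at least $2k_1$ zeros. But $e^{s^2/2\sigma_g^2}\varphi'(s)$ is a nonzero sum of $k_1$ real exponentials with affine coefficients. By repeated use of Rolle's theorem, it has at most $2k_1-1$ zeros.

For the second assertion, each coordinate of $B_ub$ is an affine function of $v_u$ whose restriction to each row lies in $C$. The difference between two rows is constant, hence zero. The same holds for columns. So this affine function is constant, and then zero. Thus $b=0$, and $M=0$ follows.
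\end{proof}

\subsection{Singular points of the gradient direction}

Fix $I\in\Ta\setminus\{0\}$. On the dense open set $\{\nabla I\neq0\}$, let $\mathsf n(x)\in\mathbb P^1(\R)$ be the line spanned by $\nabla I(x)$. Let $\Sigma$ be the set of points of $\R^2$ at which $\mathsf n$ has no limit.

\begin{lemma}\label{lem:sigma}
The set $\Sigma$ is nonempty and has no accumulation point.
\end{lemma}

\begin{proof}
Neither partial derivative of $I$ vanishes identically, because $I$ tends to $0$. At any point, write the germs of the partial derivatives as $gP_1$ and $gP_2$, with $P_1,P_2$ coprime in the factorial ring of convergent power series. Coprime germs in two variables have no common zero in a punctured neighborhood. There $[P_1:P_2]$ extends $\mathsf n$ continuously. So $\Sigma$ has no accumulation point.

By Sard's theorem, $I$ attains a nonzero regular value. The corresponding level set is compact, so it contains a smooth simple closed curve. Along this curve $\mathsf n$ is the normal line, which has degree $\pm2$ in $\mathbb P^1(\R)$ by the theorem of turning tangents. If $\Sigma$ were empty, $\mathsf n$ would extend continuously to the plane, and the degree would be $0$.
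\end{proof}

\subsection{Rank along a row}

Say that row $j$ is \emph{complete} at $\beta$ if the forms $\omega_{(i,j)}(\beta)$, $1\leq i\leq m_1$, span $\sum_iE_{(i,j)}$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:row}
Every row, with at most one exception, is complete at almost every $\beta$.
\end{lemma}

\begin{proof}
By analyticity, a row which is complete somewhere is complete almost everywhere. Suppose that row $j$ is nowhere complete, and fix $o=(o_1,o_2)\in\Sigma$. We will show that $\Sigma=\{o\}$ and $t_j=o_2$, which determines $j$.

Let $W=C\otimes\R^2\subset(\R^2)^{m_1}$ be the space of displacements of the row, and let $\cY=(v_{(i,j)})_i+W$ be the space of its positions. For a set $S$ of fewer than $k_1$ indices, put
\[
\cY_S=\{x\in\cY:\ x_i=o\text{ for }i\in S\},\qquad W_S=\{w\in W:\ w_i=0\text{ for }i\in S\}.
\]
By \eqref{eq:poly}, $x\mapsto x_i$ maps $\cY_S$ onto $\R^2$ for each $i\notin S$. Consider the property
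\begin{description}
\item[$(\mathbf P_S)$] for every $x\in\cY_S$ there is $w\in W_S\setminus\{0\}$ such that $\nabla I(x_i)\cdot w_i=0$ for all $i$.
\end{description}
Our assumption is $(\mathbf P_\emptyset)$.

\smallskip
$\bullet$ \emph{Moving one more pixel to $o$.} Assume $(\mathbf P_S)$ with $|S|\leq k_1-2$, and let $S'=S\cup\{l\}$ with $l\notin S$. We prove $(\mathbf P_{S'})$. Since $w$ can be normalized, the points $x$ satisfying the conclusion form a closed set. So it suffices to treat the dense set of $x\in\cY_{S'}$ with $\nabla I(x_i)\neq0$ for all $i\notin S'$.

Since $o\in\Sigma$, the map $\mathsf n$ has two distinct cluster values $\ell$ and $\ell'$ at $o$. Choose $x^q\to x$ in $\cY_S$ such that $\nabla I(x^q_l)\neq0$ and $\mathsf n(x^q_l)\to\ell$. Apply $(\mathbf P_S)$ to $x^q$, normalize, and pass to a subsequence. We obtain $w\in W_S\setminus\{0\}$ such that
\[
w_l\perp\ell,\qquad w_i\perp\nabla I(x_i)\quad\text{for }i\notin S'.
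\]
In the same way, $\ell'$ yields $w'$. For every $i\neq l$ we have $\det(w_i,w'_i)=0$. By \eqref{eq:poly}, $\det(w_i,w'_i)=\rho_i^2P(\tau_i)$ for a polynomial $P$ of degree at most $2k_1-2$. It has $m_1-1\geq2k_1$ zeros, so it vanishes identically. Thus $w_l$ and $w'_l$ are linearly dependent. They are orthogonal to distinct lines, so one of them is zero. Hence $w$ or $w'$ lies in $W_{S'}$, which proves $(\mathbf P_{S'})$.

\smallskip
$\bullet$ \emph{The last degree of freedom.} By induction, $(\mathbf P_S)$ holds whenever $|S|=k_1-1$. In this case $W_S=c\otimes\R^2$, where $c_i=\rho_i\prod_{l\in S}(\tau_i-\tau_l)$. The points of $\cY_S$ are given by $x_i=h_i(z)=p_i+c_iz$, $z\in\R^2$, for fixed vectors $p_i$. By $(\mathbf P_S)$, the maps $\mathsf n\circ h_i$, $i\notin S$, agree on the dense open set where all are defined. The existence of a limit is unchanged when a continuous map is restricted to a dense subset of its domain. Therefore
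\begin{equation}\label{eq:same}
h_i^{-1}(\Sigma)\text{ is the same set for all }i\notin S .
\end{equation}

We can choose $S$ so that the $|c_i|$, $i\notin S$, are not all equal. Indeed, take a set $S_0$ of $k_1-2$ indices outside $\{1,2,3,4\}$, and put
\[
\tilde\rho_i=\rho_i\prod_{l\in S_0}(\tau_i-\tau_l),\qquad D_{il}=\tilde\rho_i\tilde\rho_l(\tau_i-\tau_l).
\]
If none of the four sets $S_0\cup\{l\}$, $l\leq4$, were suitable, the numbers $D_{il}$ with distinct $i,l\leq4$ would all have the same nonzero modulus. This contradicts the identity $D_{12}D_{34}-D_{13}D_{24}+D_{14}D_{23}=0$.

For such an $S$, take $i,l\notin S$ with $|c_i|<|c_l|$. By \eqref{eq:same}, the strict contraction $h_i\circ h_l^{-1}$ preserves $\Sigma$. As $\Sigma$ has no accumulation point, it can contain only the fixed point of this contraction. So $\Sigma=\{o\}$. By \eqref{eq:same} again, a single $z$ satisfies $h_i(z)=o$ for all $i\notin S$. Thus $(o,\dots,o)\in\cY$. Taking second coordinates, the constant vector with entries $o_2-t_j$ lies in $C$. Lemma \ref{lem:affine} gives $t_j=o_2$.
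\end{proof}

\subsection{Rigidity}

Discard the exceptional row and the exceptional column, if they exist, and let $\Lambda_0$ be the remaining subgrid. From now on, $\Omega$ is the open set on which all the other rows and columns of $\Lambda$ are complete. Its complement is null. The $E_u$, $u\in\Lambda_0$, span $(\R^r)^*$, so $DF_I$ is injective on $\Omega$.

\begin{lemma}\label{lem:rigid}
Let $\Psi$ be a smooth map from a ball of $\R^r$ to $\R^r$. Suppose that for each $\beta'$ in the ball there is $\beta\in\Omega$ such that $\omega_u(\beta)D\Psi(\beta')\in E_u$ for all $u$. Then $\Psi(\beta')=(\Id\otimes A)\beta'+b$, with $A$ and $b$ constant.
\end{lemma}

\begin{proof}
Let $T=D\Psi(\beta')$ and $u=(i,j)\in\Lambda_0$. By completeness, composition with $T$ maps each of the spaces
\[
\sum_{i'}E_{(i',j)}=\R^{k_1}\otimes b_j\otimes\R^2,\qquad \sum_{j'}E_{(i,j')}=a_i\otimes\R^{k_2}\otimes\R^2
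\]
into itself. So it preserves their intersection $E_u$, and $B_uT=A_uB_u$ for a $2\times2$ matrix $A_u$.

Any $k_1+1$ pixels $u_0,\dots,u_{k_1}$ in a row of $\Lambda_0$ satisfy $B_{u_0}=\sum_{l\geq1}c_lB_{u_l}$ with all $c_l\neq0$. Composing with $T$ gives $\sum_{l\geq1}c_l(A_{u_l}-A_{u_0})B_{u_l}=0$. The map $(B_{u_l})_{l\geq1}$ is onto, so $A_{u_l}=A_{u_0}$. The same holds along columns. All the $A_u$ are therefore equal, and $T=\Id\otimes A(\beta')$.

The $l$-th block of $\Psi$ thus depends only on the $l$-th block of $\beta'$, and its derivative is $A(\beta')$. So $A(\beta')$ depends only on the first block, and also only on the second. It is constant.
\end{proof}

We now prove (i). Apply Lemma \ref{lem:overlap} to $F=F_I$ and $G=F_J$. Let $\beta\in\Omega\setminus Z$, and suppose that $F_J(\beta')=F_I(\beta)$. Then $F_J=F_I\circ\Psi$ near $\beta'$, where $\Psi$ is a local diffeomorphism into $\Omega$ with $\Psi(\beta')=\beta$. The $u$-th row of $DF_J$ lies in $E_u$, so Lemma \ref{lem:rigid} applies, and $A$ is invertible. We get
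\[
X_u\circ\Psi=AX_u+e_u,\qquad e_u=(\Id-A)v_u-B_ub .
\]
Hence $J(x)=I(Ax+e_u)$ on an open set, and so on $\R^2$, for every $u$. Each difference $e_u-e_w$ is then a period of $I$. It is zero because $I\neq0$ tends to $0$. Lemma \ref{lem:affine} gives $A=\Id$ and $b=0$, that is, $J=I$ and $\beta'=\beta$.

For (iii), Lemma \ref{lem:noise} shows that, for each noise level, the noiseless mixtures of the components with this level coincide. Fix a level, and list the distinct templates occurring at this level on either side. On each side, attach to a template its weighted deformation law, or the zero measure if it is absent. By (i), Lemma \ref{lem:laws} applies, so the attached measures agree. Part (ii) is the case $L=L'=1$. \qed

\section{Proof of Theorem \ref{th:stat}}\label{sec:proofstat}

\subsection{Consistency}

We begin with the classical argument of Wald \cite[Chapter 5]{vdV}. All the noiseless laws considered belong to the weakly compact set $\mathcal M$ of probability measures on a fixed cube $\mathsf Q$. For $\nu\in\mathcal M$ and $s>0$, the density $q_{\nu,s}$ of $\nu*\cN(0,s\,\Id)$ satisfies
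\[
\frac1n\sum_{i=1}^n\log q_{\nu,s}(y_i)\leq-\frac m2\log(2\pi s)-\frac1{2sn}\sum_{i=1}^n\operatorname{dist}(y_i,\mathsf Q)^2 .
\]
Since $\mathbb E\operatorname{dist}(y_1,\mathsf Q)^2>0$, almost surely $\hat\sigma_n^2$ eventually stays in a fixed compact interval $\mathsf S\subset(0,\infty)$.

On $\mathcal M\times\mathsf S$, the function $\log q_{\nu,s}(y)$ is continuous, and its modulus is at most a constant times $1+|y|^2$. The uniform law of large numbers therefore applies. By Jensen's inequality and Lemma \ref{lem:noise}, the limit has the unique maximizer $(\mu,\sigma^2)$, where $\mu=(F_I)_*\gamma$. Hence, almost surely, $\hat\sigma_n\to\sigma$ and $\hat\mu_n=(F_{\hat I_n})_*\hat\gamma_n\to\mu$.

The zero set of $I$ is null, so $\mu(O)=1$. Given $\varepsilon>0$, choose $\delta>0$ such that the open set $\{\min_u|y_u|>\delta\}$ has $\mu$-measure greater than $1-\varepsilon$. The same is true for $\hat\mu_n$ when $n$ is large. The elements of $\mathcal C$ tend to $0$ uniformly at infinity, so the preimages of this set under the $F_{\hat I_n}$ lie in a fixed ball. Thus $(\hat\gamma_n)$ is tight. Any limit point $(J,\gamma')$ of $(\hat I_n,\hat\gamma_n)$ satisfies $(F_J)_*\gamma'=\mu$, and so equals $(I,\gamma)$ by Theorem \ref{th:plane}. This proves (i).

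The prior density is bounded, and positive at $\theta_*$, so (i) applies to the MAP estimator. Gaussian functions with distinct centers are linearly independent, and weak convergence of Gaussian laws implies convergence of their covariances. Hence $\tilde\theta_n\to\theta_*$ almost surely.

\subsection{Fisher information}

Let $q_\theta(y,\beta)$ and $q_\theta(y)$ be the complete and the observed densities, with $\theta$ in a small compact neighborhood of $\theta_*$. Below, $c$ denotes a constant. The derivatives of $q_\theta(y,\beta)$ in $\theta$ up to order three are bounded by $c(1+|y|+|\beta|)^6q_\theta(y,\beta)$. Since the templates are bounded, the conditional density of $\beta$ given $y$ is at most $e^{c(1+|y|)}$ times that of $\cN(0,\Gamma)$. Consequently
\begin{equation}\label{eq:dom}
q_\theta(y)\leq ce^{-|y|^2/c},\qquad \|D_\theta^l\log q_\theta(y)\|\leq ce^{c|y|}\quad\text{for }1\leq l\leq3 .
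\end{equation}

Let $(\dot\alpha,\dot s,\dot\Gamma)$ lie in the kernel of $\mathcal I(\theta_*)$, where $\dot s$ is the variation of $\sigma^2$. The derivative of $q_\theta$ in this direction vanishes. Write $I=I_{\alpha_*}$, $\dot I=I_{\dot\alpha}$, $F=F_I$ and $\dot F=F_{\dot I}$. Let $g$ be the density of $\cN(0,\Gamma_*)$, and let $\dot g$ be its variation. We differentiate the characteristic function $e^{-\sigma^2|\xi|^2/2}\int e^{i\xi\cdot F}g\,d\beta$, divide by the Gaussian factor and use Fourier inversion. This gives
\begin{equation}\label{eq:weak}
\int\Big[\frac{\dot s}2\,\Delta\varphi(F)\,g+d\varphi(F)\dot F\,g+\varphi(F)\,\dot g\Big]d\beta=0\qquad\text{for all }\varphi\in C_c^\infty(\R^m).
\end{equation}

By Theorem \ref{th:plane}(i), there is $\beta_0\in\Omega$ which is alone in its fiber and satisfies $F(\beta_0)\in O$. By properness, $F(\beta_0)$ has an open neighborhood $W$ whose preimage $U$ lies in a chart. After shrinking $W$, there are $m-r\geq1$ smooth functions $\psi_l$ on $W$ which vanish on $F(U)$ and have independent differentials. Let $\chi\in C_c^\infty(W)$ be arbitrary. Taking $\varphi=\chi\psi_1^2$ in \eqref{eq:weak} gives $\dot s=0$. Taking then $\varphi=\chi\psi_l$ gives $d\psi_l(F)\dot F=0$ on $U$. Thus $\dot F=DF\,\Xi$ for a smooth vector field $\Xi$ on $U$, that is,
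\[
\dot I(X_u(\beta))=-\omega_u(\beta)\,\Xi(\beta),\qquad u\in\Lambda .
\]
Both $\dot I\circ X_u$ and $\omega_u$ are constant along $\ker B_u$. Differentiating in these directions shows that $\omega_uD\Xi\in E_u$. By Lemma \ref{lem:rigid}, $\Xi(\beta)=(\Id\otimes A)\beta+b$ near $\beta_0$. By analyticity, for all $x$ and $u$,
\[
\dot I(x)=dI(x)(Ax-e_u),\qquad e_u=Av_u+B_ub .
\]
The derivative of $I$ along $e_u-e_w$ therefore vanishes identically, which forces $e_u=e_w$. Lemma \ref{lem:affine} gives $A=0$ and $b=0$. So $\dot I=0$, and $\dot\alpha=0$.

Now \eqref{eq:weak} shows that $\dot g=0$ on $U$. Up to an additive constant, $\dot g/g$ equals $\frac12\beta^t\Gamma_*^{-1}\dot\Gamma\Gamma_*^{-1}\beta$. Hence $\dot\Gamma=0$, and $\mathcal I(\theta_*)$ is positive definite.

\subsection{Asymptotic normality}

For large $n$, $\tilde\theta_n$ is an interior critical point of the log-posterior. The gradient of the log-prior is bounded near $\theta_*$. Expanding the critical point equation and using \eqref{eq:dom}, we obtain
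\[
\big(\mathcal I(\theta_*)+o_P(1)\big)\sqrt n\,(\tilde\theta_n-\theta_*)=\frac1{\sqrt n}\sum_{i=1}^n\nabla_\theta\log q_{\theta_*}(y_i)+o_P(1).
\]
The central limit theorem gives (ii). \qed

\section{Conclusion and discussion}

A fixed pixel grid determines both the continuous template and the law of its deformations, at any noise level. In the planar model of \cite{AKT} this holds for every nonzero template and for finite mixtures, and the estimator sought by the stochastic EM algorithm is efficient. In higher dimension it holds for generic templates, with the least possible number of pixels.

Several questions remain. Theorem \ref{th:stat} concerns the global maximizer of the posterior, whereas \cite{AKT} gives convergence to critical points. We do not show that the algorithm finds the global maximum. We also give no nonparametric rate, and the logarithmic rates found in \cite{BG} for shifted curves suggest that such rates may be slow.

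Lemma \ref{lem:row} uses the plane in an essential way, and we do not know whether every analytic template is identifiable in dimension three. Our hypotheses exclude templates that are exactly constant on an open set. Proposition \ref{prop:sharp} uses the freedom of the deformation density, so fewer pixels may suffice when the law is known to be Gaussian.

Finally, the displacements considered here depend linearly on the hidden variable. Extending the results to deformations generated by geodesic shooting would require nonlinear counterparts of Lemmas \ref{lem:local} and \ref{lem:rigid}.

\begin{thebibliography}{99}

\bibitem{AAT} S.~Allassonni\`ere, Y.~Amit and A.~Trouv\'e. Towards a coherent statistical framework for dense deformable template estimation. \emph{J. R. Stat. Soc. Ser. B}, 69:3--29, 2007.

\bibitem{AK10} S.~Allassonni\`ere and E.~Kuhn. Stochastic algorithm for Bayesian mixture effect template estimation. \emph{ESAIM Probab. Stat.}, 14, 2010. arXiv:0802.1521.

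\bibitem{AK15} S.~Allassonni\`ere and E.~Kuhn. Convergent stochastic Expectation Maximization algorithm with efficient sampling in high dimension. Application to deformable template model estimation. \emph{Comput. Statist. Data Anal.}, 91, 2015. arXiv:1207.5938.

\bibitem{AKT} S.~Allassonni\`ere, E.~Kuhn and A.~Trouv\'e. Construction of Bayesian deformable models via a stochastic approximation algorithm: a convergence study. \emph{Bernoulli}, 16:641--678, 2010. arXiv:0706.0787.

\bibitem{AW} J.-M.~Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{SR} T.~Bendory, A.~Jaffe, W.~Leeb, N.~Sharon and A.~Singer. Super-resolution multi-reference alignment. \emph{Inf. Inference}, 11, 2022.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998. Sections 2.8 and 9.3.

\bibitem{BG} D.~Bontemps and S.~Gadat. Bayesian methods in the shape invariant model (II): identifiability and posterior contraction rates on functional spaces. arXiv:1302.2044, 2013.

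\bibitem{CP} A.~Chakraborty and V.~M.~Panaretos. Functional registration and local variations: identifiability, rank, and tuning. \emph{Bernoulli}, 27, 2021. arXiv:1702.03556.

\bibitem{DATP} L.~Devilliers, S.~Allassonni\`ere, A.~Trouv\'e and X.~Pennec. Template estimation in computational anatomy: Fr\'echet means in top and quotient spaces are not consistent. \emph{SIAM J. Imaging Sci.}, 10:1139--1169, 2017.

\bibitem{GM} U.~Grenander and M.~I.~Miller. Computational anatomy: an emerging discipline. \emph{Quart. Appl. Math.}, 56:617--694, 1998.

\bibitem{LF} Q.~Lyu and X.~Fu. Provable subspace identification under post-nonlinear mixtures. In \emph{Advances in Neural Information Processing Systems 35}, 2022. arXiv:2210.07532.

\bibitem{PP} J.~V.~Pereira and L.~Pirio. \emph{An Invitation to Web Geometry}. Springer, 2015.

\bibitem{vdV} A.~W.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

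\end{thebibliography}

\end{document}
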